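# Estimating a conditional circular distribution from the smoothness of one quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

A circular quantile of order $\alpha$ can be taken from any origin. We ask how well the whole conditional distribution can be estimated when smoothness in the covariate is assumed for one order only, but for every origin. Precisely, the coverage of the quantile arcs at a fixed interior covariate value is assumed $s$-smooth in a $d$-dimensional covariate. The conditional densities are bounded below and Hölder in the angle, and the design density is bounded above and below.

We determine the minimax risk in Kuiper distance for every $\alpha$ and every sample size, up to constants depending on neither. It is an explicit sum over the continued fraction denominators $k_j$ of $\alpha$. The classical rate $n^{-s/(2s+d)}$ is attainable if and only if $\sum_j(k_{j+1}^d/k_j^{2s})^{1/(2s+d)}<\infty$. With $m$ smooth orders, it is attainable for almost every choice of orders if $m>d/(2s)$, and for no choice otherwise. For $s=2$, $d=1$ and Lipschitz densities, the minimax rate is $n^{-2/5}$ for almost every $\alpha$, whereas double-kernel estimators with nonrandom smoothing parameters and a nonnegative angular kernel cannot improve on $n^{-4/11}$.

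*Key words:* Circular Quantile, Conditional Distribution Function, Continued Fraction, Minimax Rate, Small Divisors

*MSC:* 62G08, 62C20, 62H11, 11J70

## 1. Introduction

One attraction of quantile regression is that a quantile curve can be estimated under smoothness assumptions on that curve, with little asked of the others (Chaudhuri, 1991; Goldman and Kaplan, 2017). On the line, such assumptions say nothing about the rest of the distribution. Even if finitely many quantile curves are constant, the mass between them can be rearranged on an arbitrarily small set of covariate values. Accordingly, theory for the whole conditional distribution imposes smoothness in the covariate on the whole distribution. See Yu and Jones (1998) and Hall et al. (1999), and, for minimax results, Li et al. (2022), Tang and Yang (2025) and Kunkel et al. (2026).

For a circular response, Di Marzio et al. (2016) introduced double-kernel and check function estimators of conditional quantiles. They point out that each origin has its own quantiles, and that avoiding an arbitrary origin means estimating the whole family. In their Theorems 3–5, the bias due to smoothing over the covariate involves the conditional distribution function only at the quantile being estimated. The origin-free form of their smoothness requirement therefore concerns one order and all origins. What does this requirement imply for the other orders?

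The answer differs from that on the line because a quantile can serve as a new origin. Repeating this step gives the quantiles of orders $\alpha,2\alpha,3\alpha,\dots$ modulo one, and for irrational $\alpha$ these orders are dense. Errors accumulate along the way, so the other quantiles inherit only part of the smoothness. We show that nevertheless there is often no loss in the rate of estimation, and we find the exact order of the loss when there is one.

The closest earlier work known to us is Johnstone and Raimondo (2004), where minimax rates for periodic boxcar deconvolution depend on the continued fraction of the boxcar width. Pensky and Sapatinas (2009) treat several channels, and arcs of fixed length also underlie the uniformity tests of Rothman (1972). In deconvolution, the arithmetic comes from a known linear operator through which the signal is observed. Here the angles are observed directly, and the relevant rotation acts in an unknown coordinate, namely the distribution function to be estimated. We borrow two ideas from circle dynamics: averaging over orbits of length $k_j$, as in the Denjoy–Koksma inequality, and improving a coordinate iteratively (Herman, 1979).

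Section 2 gives the model and Section 3 the estimator. Section 4 contains the minimax results, and Section 5 a comparison with double-kernel estimators. Section 6 gives examples. Proofs are in the Appendix.

## 2. Circular quantiles with a free origin

We measure angles in turns. Let $(U_i,\Theta_i)$, $i=1,\dots,n$, be independent copies of a $[-1,1]^d\times[0,1)$-valued vector $(U,\Theta)$. The covariate value of interest is $0$, and $|\cdot|$ is the maximum norm. A circular covariate is covered by taking $d=1$ and identifying the endpoints.

Fix $s,t,L>0$ and $A>1$. Let $\|f\|_{C^t}$ be the largest of the supremum norms of $f,\dots,f^{(\lceil t\rceil-1)}$ and the Hölder constant of the last of these with exponent $t-\lceil t\rceil+1$. Let $\mathcal F$ consist of the functions $F$ on $\mathbb R$ with
$$F(0)=0,\qquad F(\theta+1)=F(\theta)+1,\qquad F'\ge 1/A,\qquad \|F'\|_{C^t}\le A .$$
Write $F_v$ and $f_v$ for the distribution function and density of $\Theta$ given $U=v$. The quantile of order $\alpha\in(0,1)$ from the origin $o$ is
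$$q_\alpha(o\mid v)=F_v^{-1}\{F_v(o)+\alpha\}.$$
The arc from $o$ to $q_\alpha(o\mid0)$ has, at the covariate value $v$, coverage
$$H_\alpha(o,v)=F_v\{q_\alpha(o\mid 0)\}-F_v(o),\qquad H_\alpha(o,0)=\alpha .$$
The derivatives of $H_\alpha(o,\cdot)$ at $0$ are the quantities $F^{(0,1)}$ and $F^{(0,2)}$ in the quantile bias formulas of Di Marzio et al. (2016).

Let $\mathcal P(\alpha)$ be the class of models such that

i) $U$ has a density $g$ with $1/A\le 2^dg\le A$;

ii) $F_v\in\mathcal F$ for all $v$, and $v\mapsto F_v$ is continuous;

iii) for every $o$ there is a polynomial $P_o$ of degree less than $s$ with $|H_\alpha(o,v)-P_o(v)|\le L|v|^s$ for all $v$.

No modulus is prescribed for the continuity in ii), which serves only to identify $F_0$. For several orders, put $\mathcal P(\alpha_1,\dots,\alpha_m)=\bigcap_i\mathcal P(\alpha_i)$.

For periodic $\varphi$, let $\|\varphi\|=\sup\varphi-\inf\varphi$. Then $\|F-G\|$ is the Kuiper distance, the largest difference between the probabilities that $F$ and $G$ give to an arc. Our accuracy measure is
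$$M_n(\alpha)=\inf_{\hat F}\ \sup_{\mathcal P(\alpha)}\ \big(E\|\hat F-F_0\|^2\big)^{1/2},$$
and $M_n(\alpha_1,\dots,\alpha_m)$ is defined likewise. We put $\rho=s/(2s+d)$, so that $n^{-\rho}$ is the optimal pointwise rate for an $s$-smooth regression function (Stone, 1980).

**Remark 1.** On $\mathcal F$, the Kuiper distance is within a factor $A$ of the largest difference between quantiles, over all orders and origins. Thus $M_n$ also measures the difficulty of estimating all conditional quantiles simultaneously.

## 3. Orbit-averaging estimator

Let $p_j/k_j$, $j\ge0$, be the continued fraction convergents of $\alpha$. Recall that
$$1=k_0\le k_1<k_2<\cdots,\qquad k_{j+2}\ge2k_j,\qquad |k_j\alpha-p_j|\le 1/k_{j+1}.$$
For rational $\alpha$ the sequence stops, and we put $k_{j+1}=\infty$ at its last index. Let $\ell_j=k_{j+1}$, and let $\nu_j$ be the uniform law on $\{0,\alpha,\dots,(k_j-1)\alpha\}$. Define
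$$S_j\varphi(x)=\int\varphi(x+y)\,\nu_j(dy),\qquad h_j=(nk_j^2\ell_j^2)^{-1/(2s+d)},$$
$$r_j=\Big(\frac{\ell_j^{\,d}}{k_j^{2s}}\Big)^{1/(2s+d)}n^{-\rho},\qquad R_n=\sum_j\min\{k_j^{-1-t},\,r_j\}. \tag{1}$$
For finite $\ell_j$ we have
$$r_j=\ell_jh_j^s=k_j^{-1}(nh_j^d)^{-1/2}. \tag{2}$$

**Remark 2.** Equation (2) is a balance of bias and noise. On the probability scale of $F_0$, consider the component $S_j-S_{j+1}$ of a local polynomial estimate with bandwidth $h$. Its bias is $O(\ell_jh^s)$, because each step of length $\alpha$ costs $h^s$. Its noise is reduced by the factor $k_j$, because the orbit is nearly equally spaced. Each component therefore needs its own bandwidth.

Let $z(x)$ be the vector of monomials of degree less than $s$, and put
$$\Gamma_h=\frac1{nh^d}\sum_i z(U_i/h)z(U_i/h)^\top\mathbf 1_{\{|U_i|\le h\}},\qquad w_i(h)=\frac{z(0)^\top\Gamma_h^{-1}z(U_i/h)}{nh^d}\mathbf 1_{\{|U_i|\le h\}} .$$
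By i), there is $c_*=c_*(s,d,A)>0$ such that the eigenvalues of $E\Gamma_h$ lie in $[2c_*,1/(2c_*)]$ for all $h\le1$. We use these weights on the event $\mathcal E_h$ that the eigenvalues of $\Gamma_h$ lie in $[c_*,1/c_*]$, and set them to zero otherwise.

Let $\psi(x)=1/2-\{x\}$, where $\{x\}$ is the fractional part. Given a pilot $G\in\mathcal F$, define
$$\hat\Delta_j(x)=\sum_iw_i(h_j)\,\psi\big(x-G(\Theta_i)\big).$$
Up to an additive constant, this estimates $F_0\circ G^{-1}(x)-x$.

The update of $G$ uses a large constant $K$ and a small constant $\varepsilon_0<K^{-1-t}$, both fixed in the Appendix. If $R_n>\varepsilon_0$, put $G^+=G$. Otherwise let $j_0$ be the last index with $k_j\le K$, and let $J$ be the first index with $r_j>k_j^{-1-t}$. The index $J$ exists because $r_jk_j^{1+t}\ge n^{-\rho}k_j^t$, and $J>j_0$ because $k_J^{-1-t}\le R_n$. Set
$$B_{j_0}=I-S_{j_0+1},\qquad B_j=S_j-S_{j+1}\quad(j_0<j<J),$$
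$$\tilde G=G+\Big(\sum_{j=j_0}^{J-1}B_j\hat\Delta_j\Big)\circ G. \tag{3}$$
Let $G^+$ be a measurably chosen point of the compact set $\mathcal F$ nearest to $\tilde G$ in $\|\cdot\|$.

Finally, take from the sample as many disjoint groups of sizes $1,2,4,\dots$ as possible. Starting from the uniform distribution, apply the update with each group in turn, with $n$ replaced by the group size. The result is the *orbit-averaging estimator*.

## 4. Minimax rates

### 4.1. One smooth order

**Theorem 1.** *There are $c,C>0$, depending only on $s,t,d,A,L$, such that for every $\alpha\in(0,1)$ and $n\ge1$,*
$$c\,R_n\le M_n(\alpha)\le C\,R_n,\qquad R_n=\sum_j\min\Big\{k_j^{-1-t},\ \Big(\frac{k_{j+1}^d}{k_j^{2s}}\Big)^{1/(2s+d)}n^{-\rho}\Big\}.$$
*The orbit-averaging estimator attains the upper bound.*

*Proof.* See the Appendix. □

**Corollary 1.** *We have $M_n(\alpha)\to0$ if and only if $\alpha$ is irrational. Moreover, $M_n(\alpha)=O(n^{-\rho})$ if and only if*
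$$\sum_j\Big(\frac{k_{j+1}^d}{k_j^{2s}}\Big)^{1/(2s+d)}<\infty. \tag{4}$$
*Condition (4) holds for almost every $\alpha$ if $2s>d$, and for no $\alpha$ if $2s\le d$.*

*Proof.* By dominated convergence, $R_n$ tends to $0$ for irrational $\alpha$, and to $k^{-1-t}$ for $\alpha=p/k$ in lowest terms. By monotone convergence, $n^\rho R_n$ increases to the sum in (4), which is infinite for rational $\alpha$. Almost every $\alpha$ satisfies $k_{j+1}=O(k_j^\tau)$ for all $\tau>1$, and this gives (4) when $2s>d$. When $2s\le d$, every term is at least one. □

Condition (4) does not involve $t$, so any positive Hölder smoothness in the angle suffices.

Assumption iii) is stated in terms of coverage. The next result relates it to smoothness of the quantile curves themselves.

**Theorem 2.** *Assume i) and ii).*

*a) For $s\le1$, assumption iii) is equivalent, up to a factor $A$ in $L$, to the bound $|q_\alpha(o\mid v)-q_\alpha(o\mid0)|\le L|v|^s$ for all $o$ and $v$.*

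*b) Let $\alpha$ be irrational with $k_{j+1}=O(k_j^\tau)$, where $\tau\ge1$ and $t>1+\tau$. Suppose that for every $o$ there is $\dot q_o\in\mathbb R^d$ with*
$$|q_\alpha(o\mid v)-q_\alpha(o\mid0)-\dot q_o^\top v|\le L|v|^2\quad\text{for all }v. \tag{5}$$
*Then iii) holds with $s=2$ and a constant depending only on $\alpha,\tau,t,d,A,L$.*

*Proof.* See the Appendix. □

In particular, let $t>2$ and $d\le3$. For almost every $\alpha$, conditions i), ii) and (5) allow all conditional quantiles at $0$ to be estimated simultaneously at the rate $n^{-2/(4+d)}$.

### 4.2. Several smooth orders

When $d\ge2s$, one order never gives the classical rate. The number of orders required is exactly $\lfloor d/(2s)\rfloor+1$.

**Theorem 3.** *If $m>d/(2s)$, then $M_n(\alpha_1,\dots,\alpha_m)\asymp n^{-\rho}$ for almost every $(\alpha_1,\dots,\alpha_m)\in(0,1)^m$, with constants that may depend on the orders. If $m\le d/(2s)$, then $n^\rho M_n(\alpha_1,\dots,\alpha_m)\to\infty$ for every choice of orders.*

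*Proof.* See the Appendix. □

## 5. Comparison with double-kernel estimators

Consider estimators of the form
$$\hat F(\theta)=\sum_iw_i\{W(\theta-\Theta_i)-W(-\Theta_i)\}. \tag{6}$$
Here the $w_i$ are arbitrary real functions of $U_1,\dots,U_n$ with sum one, and $W$ is the circular distribution function of a nonrandom probability measure. Both may depend on $n$ and $\alpha$.

This form includes the local constant and local linear double-kernel estimators of Di Marzio et al. (2016), for all nonrandom smoothing parameters. With a point mass for $W$, it includes the weighted empirical distribution that their local constant check function estimator inverts.

**Theorem 4.** *Let $s'=s(1+t)/(2+t)$. There is $c>0$, depending only on $s,t,d,A,L$, such that for every $\alpha$, every $n$ and every estimator (6),*
$$\sup_{\mathcal P(\alpha)}\big(E\|\hat F-F_0\|^2\big)^{1/2}\ge c\,n^{-s'/(2s'+d)} .$$

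*Proof.* See the Appendix. □

Since $s'<s$, these estimators lose a power of $n$ whenever (4) holds. It also follows that iii) does not make $v\mapsto F_v(\theta)$ uniformly $s$-smooth, since local polynomials would then attain $n^{-\rho}$. So Corollary 1 cannot be obtained by transferring the smoothness to all orders and applying standard theory.

## 6. Examples

Take $s=2$ and $d=t=1$, which matches the numbers of derivatives used by Di Marzio et al. (2016). Theorem 1 becomes
$$M_n(\alpha)\asymp\sum_j\min\{k_j^{-2},\ (k_{j+1}/k_j^4)^{1/5}\,n^{-2/5}\}.$$
Evaluating the sum gives the following rates.

| Order $\alpha$ | Minimax rate |
|---|---|
| $p/k$ in lowest terms | $k^{-2}$ for all large $n$ |
| $k_{j+1}=O(k_j^\tau)$ with $\tau<4$ | $n^{-2/5}$ |
| $k_{j+1}\asymp k_j^4$ | $n^{-2/5}\log\log n$ |
| $k_{j+1}\asymp k_j^\tau$ with $\tau>4$ | at most $n^{-4/(6+\tau)}$, attained along a subsequence |

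The second row contains almost every order, and every quadratic irrational. In all rows, estimators (6) have maximal risk at least $cn^{-4/11}$.

## 7. Discussion

Requiring a circular quantile to be smooth from every origin constrains the whole conditional distribution, to a degree set by the arithmetic of the order. For the median, the half-turn periodic component on the probability scale is left free. For a typical order and $2s>d$, the constraint gives the same rate as smoothness of all quantiles. The constants in Theorem 1 do not depend on $\alpha$, so the theorem also covers the finite-sample transition between rational and nearby irrational orders.

Our estimator uses the constants of the class and concerns one interior covariate value. We have not studied adaptation, losses that are global in the covariate, or numerical performance.

## Appendix

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $s,t,d,A,L$. Put $\gamma=t/(1+t)$ and $\Psi_j=S_j\psi$, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer.

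We use two standard inequalities. The first is Landau–Kolmogorov interpolation: for periodic $\varphi$,
$$\|\varphi'\|_\infty\le C\|\varphi\|^\gamma\,\|\varphi'\|_{C^t}^{1-\gamma}. \tag{7}$$
For the second, let $X_i$ be independent, $w_i$ real numbers, and $\mathcal H$ a pointwise measurable class of functions bounded by $V$. Then
$$\Big(E\sup_{\varphi\in\mathcal H}\Big|\sum_iw_i\{\varphi(X_i)-E\varphi(X_i)\}\Big|^2\Big)^{1/2}\le C\Big(\sum_iw_i^2\Big)^{1/2}\int_0^V\sup_Q\sqrt{1+\log N(\epsilon,\mathcal H,L^2(Q))}\,d\epsilon, \tag{8}$$
where $N$ is the covering number and $Q$ ranges over finitely supported probability measures. This is symmetrization followed by Dudley's bound, with $Q\propto\sum w_i^2\delta_{X_i}$. For indicators of a VC class, the integral is bounded in terms of the VC dimension (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

To cover Theorems 1 and 3 together, call a sequence $(k_j,\ell_j,\nu_j)_{j\ge0}$ an *averaging scheme* for $\alpha_1,\dots,\alpha_m$, with constant $C_0$, if the following hold.

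(A1) The real numbers $k_j$ are nondecreasing, $k_0=1$, $k_{j+2}\ge2k_j$, $\ell_j\ge1$ and $\nu_0=\delta_0$. We have $\ell_j=\infty$ exactly when the sequence is finite and $j$ is its last index.

(A2) The probability measures $\nu_j$ and $\nu_{j+1}$ are supported on points $\sum_in_i\alpha_i$ with integers $n_i\ge0$ and $\sum_in_i\le\ell_j$.

(A3) We have $\|\Psi_j\|_\infty\le C_0/k_j$. For $\mathcal H=\{\Psi_j(y-\cdot):y\in[0,1]\}$, the left side of (8) is always at most $C_0k_j^{-1}(\sum w_i^2)^{1/2}$.

The definitions of Section 3 make sense for any such scheme. A periodic Lipschitz function satisfies $\varphi(x)=\int_0^1\varphi+\int_0^1\psi(x-y)\varphi'(y)\,dy$. Hence (A3) implies
$$\|S_j\varphi\|\le2C_0\|\varphi'\|_\infty/k_j. \tag{9}$$

**Lemma 1.** *The sequence in Section 3 is an averaging scheme for $\alpha$, with an absolute constant $C_0$.*

*Proof.* Only (A3) needs proof. Write $k=k_j$, $p=p_j$ and $\eta=k\alpha-p$, so that $|l\eta|<1$ for $0\le l<k$. The residues $i_l=(\lfloor kx\rfloor+lp)\bmod k$ run through $0,\dots,k-1$, and
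$$x+l\alpha\equiv(\{kx\}+i_l+l\eta)/k\pmod1 .$$
The right side can leave $[0,1)$ only when $i_l=i^*$, where $i^*=k-1$ if $\eta\ge0$ and $i^*=0$ otherwise. Let $l(x)$ be the index with $i_l=i^*$. Summing the fractional parts gives
$$k\Psi_j(x)=\tfrac12-\tfrac12\eta(k-1)-\{kx\}+\big\lfloor\{kx\}+\eta\,l(x)\big\rfloor. \tag{10}$$
The last term lies in $\{0,1\}$ if $\eta\ge0$, and in $\{-1,0\}$ otherwise. Thus $|k\Psi_j|\le3$.

Let $\bar p$ be an inverse of $p$ modulo $k$. Put $\xi_1(x)=\{kx\}$ and $\xi_2(x)=\bar p\lfloor kx\rfloor\bmod k$. Fix $y$, and let $e=\mathbf 1_{\{\xi_1(x)>\xi_1(y)\}}$. Then
$$\{k(y-x)\}=\xi_1(y)-\xi_1(x)+e,\qquad l(y-x)=\xi_2(x)+c_e-k\,\mathbf 1_{\{\xi_2(x)+c_e\ge k\}},$$
where $c_e=\bar p(i^*-\lfloor ky\rfloor+e)\bmod k$. By (10), the function $x\mapsto k\Psi_j(y-x)$ therefore has the form
$$\text{constant}+\xi_1(x)-\mathbf 1_{T_y}(x)\pm\mathbf 1_{T'_y}(x).$$
The sets $T_y$ and $T_y'$ are inverse images, under the fixed map $(\xi_1,\xi_2)$, of Boolean combinations of at most seven half-planes. They form classes whose VC dimension is bounded by an absolute constant. Apply (8) to the three nonconstant terms. □

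**Lemma 2.** *For any averaging scheme, and suitable $K$ and $\varepsilon_0$, the estimator of Section 3 has root mean square risk at most $CR_n$ on $\mathcal P(\alpha_1,\dots,\alpha_m)$. Here $C$, $K$ and $\varepsilon_0$ may also depend on $C_0$.*

*Proof.* Constants in this proof do not depend on $K$ until it is fixed. Take a nonrandom $G\in\mathcal F$ and put $\delta=\|G-F_0\|\le1$. We first show that one update, based on $n$ observations, satisfies
$$\big(E\|G^+-F_0\|^2\big)^{1/2}\le\delta/2+CR_n. \tag{11}$$
If $R_n>\varepsilon_0$, this holds with $C=1/\varepsilon_0$. So assume $R_n\le\varepsilon_0$. With $\Delta=F_0\circ G^{-1}-\mathrm{id}$, equation (3) gives
$$(\tilde G-F_0)\circ G^{-1}=\sum_{j=j_0}^{J-1}B_j(\hat\Delta_j-\Delta)-S_J\Delta .$$
Composition with a circle homeomorphism preserves $\|\cdot\|$, so it suffices to bound the right side.

*The remainder.* By (7), $\|\Delta'\|_\infty\le A\|f_0-G'\|_\infty\le C\delta^\gamma$. Then (9) and Young's inequality give
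$$\|S_J\Delta\|\le C\delta^\gamma/k_J\le\delta/8+Ck_J^{-1-t}\le\delta/8+CR_n .$$

*The weights.* Fix $j$, and write $h=h_j$ and $w_i=w_i(h)$. The entries of $\Gamma_h$ have variance at most $C/(nh^d)$, so $P(\mathcal E_h^c)\le C/(nh^d)$. On $\mathcal E_h^c$, the $j$th term has norm $\|B_j\Delta\|\le CK/k_j$. By (2), this event contributes at most $CKr_j$ in root mean square.

On $\mathcal E_h$, the weights satisfy $\sum w_iP(U_i)=P(0)$ for all polynomials $P$ of degree less than $s$. Also
$$\sum w_i^2=\frac{z(0)^\top\Gamma_h^{-1}z(0)}{nh^d}\le \frac C{nh^d}.$$
At most $nh^d/c_*$ weights are nonzero, so $\sum|w_i|\le C$.

*The noise.* Condition on the covariates and work on $\mathcal E_h$. By (A3) and (2), the centred part of $B_j\hat\Delta_j$ has root mean square norm at most $CKr_j$. The factor $K$ is needed only for $j=j_0$, where $I=S_0$ and $k_{j_0}\le K$.

*The bias.* Since $\lfloor x\rfloor=x+\psi(x)-1/2$, the conditional mean of $\hat\Delta_j-\Delta$ equals $b\circ G^{-1}$ up to a constant, where
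$$b=\sum_iw_i(F_{U_i}-F_0),\qquad \|b'\|_{C^t}\le C .$$
Put $\beta=b\circ F_0^{-1}$. For $x=F_0(o)$ and each of the given orders $\alpha$, assumption iii) yields
$$|\beta(x+\alpha)-\beta(x)|=\Big|\sum_iw_i\{H_\alpha(o,U_i)-\alpha\}\Big|\le Ch^s .$$
By (A2) and (2), both $\|\beta-S_j\beta\|$ and $\|\beta-S_{j+1}\beta\|$ are at most $Cr_j$. Hence $\|B_j\beta\|\le Cr_j$. Using (9) as well, we get
$$\|b\|=\|\beta\|\le C(r_j+k_{j+1}^{-1}).$$
This bound and (7) control the cost of working in the coordinate $G$:
$$\|B_j(b\circ G^{-1}-\beta)\|\le4\|b'\|_\infty\|G^{-1}-F_0^{-1}\|_\infty\le C(r_j^\gamma+k_{j+1}^{-\gamma})\,\delta .$$

*The contraction.* For $j<J$ we have $r_j\le\min(\varepsilon_0,k_j^{-1})\le(\varepsilon_0/k_j)^{1/2}$. Also $k_{j_0+1}>K$. Summing over $j$ with the help of (A1),
$$\big(E\|\tilde G-F_0\|^2\big)^{1/2}\le\big(\tfrac18+C\varepsilon_0^{\gamma/2}+CK^{-\gamma}\big)\delta+CKR_n .$$
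Choose $K$, and then $\varepsilon_0$, so that the coefficient of $\delta$ is at most $1/4$. Projection on $\mathcal F$ at most doubles the error, and (11) follows.

*The iteration.* Let $2^{i^*}>n/4$ be the size of the last group. Apply (11) to each group, conditionally on the preceding ones. By Minkowski's inequality, the final risk is at most
$$2^{-i^*-1}+C\sum_{i=0}^{i^*}2^{i-i^*}R_{2^i}.$$
From (1) and $\rho<1/2$, we have $R_{n'}\le(n/n')^{1/2}R_n$ for $n'\le n$, and $R_n\ge n^{-1/2}$. The last display is therefore at most $CR_n$. □

In the next lemma, $k_i$ and $\ell_i$ need not come from a continued fraction.

**Lemma 3.** *Consider finitely many positive integers $k_i$ with $k_{i+1}\ge4k_i$, and finite numbers $1\le\ell_1\le\ell_2\le\cdots$. Suppose that $\langle k_i\alpha\rangle\le1/\ell_i$ for all $i$ and all $\alpha\in\{\alpha_1,\dots,\alpha_m\}$. Then*
$$M_n(\alpha_1,\dots,\alpha_m)\ge c\sum_ia_i,\qquad a_i=\min\{k_i^{-1-t},\ \ell_i^{1-2\rho}(nk_i^2)^{-\rho}\}.$$

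*Proof.* *Thinning.* The ratio of the second entry of the minimum to the first grows by a factor at least $4^t$ at each step. Delete all indices after the first one, if any, at which this ratio exceeds one. Next put $a_*=\max a_i$, and delete the indices with $a_i<k_i^{-t/2}a_*$. The first deletion removes at most a third of a retained term. The second removes at most $Ca_*$ and retains $a_*$. So $\sum a_i$ decreases by a bounded factor.

Relabel the remaining indices $1,\dots,N$, and put $\zeta=k_N^{-t/2}$. Then
$$\sum_ia_ik_i^{1+t}\le C,\qquad k_ia_j\le k_N^{1+t/2}a_N\le\zeta\ \text{ for all }i,j,\qquad N\zeta\le C. \tag{12}$$
Define $h_i$ by $h_i^s=a_i/\ell_i$. Then
$$h_i\le1,\qquad h_{i+1}^s\le4^{-2\rho}h_i^s,\qquad nh_i^dk_i^2a_i^2\le1. \tag{13}$$

*The models.* Let $U$ be uniform. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one for $|v|\le1/2$ and to zero for $|v|\ge1$. For $\sigma\in\{-1,1\}^N$ and a small constant $\varepsilon$, put $\varphi_i(x)=\varepsilon\sigma_ia_i\sin(2\pi k_ix)$ and
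$$F_0=\Big(\mathrm{id}+\sum_i\varphi_i\Big)^{-1},\qquad F_v=\mathrm{id}-\sum_i\chi(v/h_i)\,\varphi_i\circ F_0. \tag{14}$$
The two formulas agree at $v=0$. By (12), $\sum\|\varphi_i'\|_{C^t}\le C\varepsilon$. The rules for differentiating inverses and compositions then give $\|f_v-1\|_{C^t}\le C\varepsilon$, so ii) holds for small $\varepsilon$.

Since $F_v\circ F_0^{-1}=\mathrm{id}+\sum\{1-\chi(v/h_i)\}\varphi_i$, we obtain from (13)
$$|H_\alpha(o,v)-\alpha|\le2\pi\varepsilon\sum_{i:\,h_i\le2|v|}a_i/\ell_i\le C\varepsilon|v|^s .$$
Thus iii) also holds for small $\varepsilon$.

*Neighbouring models.* Change the sign $\sigma_j$. Then $F_0$ changes by at most $C\varepsilon a_j$. By (12), $\varphi_i'\circ F_0$ changes by at most $C\varepsilon k_ia_i(\mathbf 1_{\{i=j\}}+\zeta)$. Consequently $f_0=(1+\sum\varphi_i'\circ F_0)^{-1}$ changes by at most $C(\zeta+N\zeta^2)\le C\zeta$. It follows that $f_v=1-f_0\sum\chi(v/h_i)\,\varphi_i'\circ F_0$ changes by at most
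$$C\varepsilon\sum_i\chi(v/h_i)\,k_ia_i(\mathbf 1_{\{i=j\}}+\zeta).$$
By Minkowski's inequality and (13), this has $L^2(dv)$ norm at most $C\varepsilon n^{-1/2}(1+N\zeta)\le C\varepsilon n^{-1/2}$. The densities are bounded below, so the Kullback–Leibler divergence between the two laws of the sample is at most $C\varepsilon^2$. Fix $\varepsilon$ so small that their total variation distance is at most $1/2$.

*Separation.* Since $k_{i+1}\ge4k_i$, the Riesz product $\prod_i(1+\sigma_i\sin2\pi k_ix)$ is a probability density on $[0,1)$, under which $\sin2\pi k_ix$ has mean $\sigma_i/2$. Integrating against it gives
$$A\|F_0^\sigma-F_0^{\sigma'}\|\ge\|(F_0^\sigma)^{-1}-(F_0^{\sigma'})^{-1}\|_\infty\ge\varepsilon\sum_ia_i\mathbf 1_{\{\sigma_i\ne\sigma_i'\}} .$$

We finish with Assouad's argument (Tsybakov, 2009, Section 2.7). Given $\hat F$, let $\hat\sigma$ index a nearest $F_0^\sigma$, so that $\|F_0^{\hat\sigma}-F_0^\sigma\|\le2\|\hat F-F_0^\sigma\|$. Under the uniform prior on $\sigma$, the total variation bound gives $P(\hat\sigma_i\ne\sigma_i)\ge1/4$ for each $i$. The average of $E\|\hat F-F_0^\sigma\|$ is therefore at least $\varepsilon\sum a_i/(8A)$. □

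*Proof of Theorem 1.* Lemmas 1 and 2 give the upper bound. For the lower bound, split the indices into four residue classes modulo $4$. One class carries at least a quarter of $R_n$, and successive denominators within it have ratio at least $4$. Apply Lemma 3 to its finite initial segments, with $\ell_j=k_{j+1}$. At the last index of a rational $\alpha$ we have $\langle k_j\alpha\rangle=0$, so a sufficiently large finite $\ell_j$ can replace $\infty$. □

*Proof of Theorem 2.* Write $q_v=q_\alpha(o\mid v)$. Part a) follows from $1/A\le f_v\le A$ and the identity
$$H_\alpha(o,v)-\alpha=-\int_{q_0}^{q_v}f_v(\theta)\,d\theta. \tag{15}$$

For b), let constants also depend on $\alpha$ and $\tau$. Put $\mu=t/(1+t+\tau)$, which exceeds $1/2$. We claim that if $\varphi$ is periodic, $\|\varphi'\|_{C^t}\le4A$, and $|\varphi(q_\alpha(o\mid0))-\varphi(o)|\le e$ for all $o$, where $e>0$, then
$$\|\varphi'\|_\infty\le Ce^\mu. \tag{16}$$
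We may assume $e\le1$. The function $\beta=\varphi\circ F_0^{-1}$ satisfies $\|\beta-S_j\beta\|\le2k_je$. By (9) and (7), $\|\varphi\|\le2k_je+C\|\varphi\|^\gamma/k_j$. Young's inequality then gives $\|\varphi\|\le C(k_je+k_j^{-1-t})$ for every $j$. Take the first $k_j$ exceeding $e^{-1/(1+t+\tau)}$. It is at most $Ce^{-\tau/(1+t+\tau)}$, so $\|\varphi\|\le Ce^{(1+t)/(1+t+\tau)}$. Now (7) proves (16).

Let $\omega(r)=\sup_{|v|\le r}\|f_v-f_0\|_\infty$. Since $|q_v-q_0|\le1$, condition (5) at $|v|=1$ bounds $\dot q_o$ uniformly in $o$. Hence $|q_v-q_0|\le C|v|$. As $f_0$ is Lipschitz, (15) gives, uniformly in $o$,
$$H_\alpha(o,v)-\alpha=-f_0(q_0)\,\dot q_o^\top v+O\{|v|^2+|v|\,\omega(|v|)\}. \tag{17}$$
It remains to show that $Y(r)=1+\omega(r)/r$ is bounded.

For $|v|\le r\le1/2$, take $\varphi=(F_{2v}-F_0)-2(F_v-F_0)$. The linear terms in (17) cancel, so (16) applies with $e=Cr^2Y(2r)$. Therefore $2\omega(r)\le\omega(2r)+Cr^{2\mu}Y(2r)^\mu$, and
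$$Y(r)\le Y(2r)\,(1+Cr^{2\mu-1}).$$
Since $2\mu>1$ and $Y(1)\le1+A$, the function $Y$ is bounded along $r=2^{-i}$. As $\omega$ is monotone, $Y$ is bounded on $(0,1]$. □

*Proof of Theorem 3.* Lemma 3 with the single pair $k_1=\ell_1=1$ gives $M_n\ge cn^{-\rho}$ for all orders.

Suppose that $m>d/(2s)$, and let constants also depend on $m$. Choose $m'$ and $m''$ with $\max\{1/2,d/(2s)\}<m'<m''<m$. Let $\nu_j$ be the law of $\sum n_i\alpha_i$, where the $n_i$ are independent and uniform on $\{0,\dots,2^j-1\}$. With $k_j=2^{jm'}$ and $\ell_j=m2^{j+1}$, conditions (A1) and (A2) hold.

Let $D_j$ be the discrepancy of $\nu_j$ modulo one. The inequalities of Koksma and of Erdős and Turán (Kuipers and Niederreiter, 1974, Chapter 2) give
$$\|\Psi_j\|_\infty\le2D_j\le C\Big(2^{-jm}+\sum_{k=1}^{2^{jm}}\frac{|\hat\nu_j(k)|}k\Big).$$
The Fourier coefficient $\hat\nu_j(k)$ is a product of $m$ normalized Dirichlet kernels. The integral of its modulus over the orders is thus at most $C(1+j)^m2^{-jm}$. Hence $\sum_j2^{jm''}\|\Psi_j\|_\infty$ has finite integral, and $\|\Psi_j\|_\infty=O(2^{-jm''})$ for almost all orders.

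For each $x$, the function $y\mapsto y+\Psi_j(y-x)$ is nondecreasing and increases by one over $[0,1]$. Given $Q$, partition $[0,1]$ into $O(\epsilon^{-2})$ intervals on each of which both $y$ and the $Q$-mean of this function vary by at most $\epsilon^2/4$. This shows that the class in (A3) has covering numbers $O(\epsilon^{-2})$. The integral in (8) is then $O(2^{-jm''}\sqrt{1+j})=O(1/k_j)$. So (A3) holds for almost all orders, and Lemma 2 gives
$$M_n=O\Big(n^{-\rho}\sum_j2^{j(d-2sm')/(2s+d)}\Big)=O(n^{-\rho}).$$

Now suppose that $m\le d/(2s)$. By Dirichlet's theorem, infinitely many integers $k$ satisfy $\max_i\langle k\alpha_i\rangle\le k^{-1/m}$. Choose $N$ of them with successive ratios at least $4$, and put $\ell_i=k_i^{1/m}$. Then
$$\ell_i^{1-2\rho}k_i^{-2\rho}=k_i^{(d/m-2s)/(2s+d)}\ge1 .$$
Lemma 3 gives $\liminf_n n^\rho M_n\ge cN$, and $N$ is arbitrary. □

*Proof of Theorem 4.* Let $\varrho$ be the maximal risk of $\hat F$. We may assume that $\varrho$ is below a small constant. Take $U$ uniform throughout.

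First let $\Theta$ be independent of $U$, with density $1+\varepsilon\cos2\pi\theta$ for a small fixed $\varepsilon$. This model belongs to $\mathcal P(\alpha)$. Put $\hat W=\int e^{2\pi\mathrm i\theta}\,dW$, the integral being over one period. The corresponding Fourier coefficient of $d\hat F$ is $\hat W\sum w_ie^{2\pi\mathrm i\Theta_i}$. Integration by parts shows that it differs from $\varepsilon/2$ by at most $\pi\|\hat F-F_0\|$. Hence
$$\frac{\varepsilon^2}4|\hat W-1|^2+|\hat W|^2\Big(1-\frac{\varepsilon^2}4\Big)E\sum_iw_i^2\le\pi^2\varrho^2 .$$
For small $\varrho$, this forces $|\hat W|\ge1/2$ and then $E\sum w_i^2\le C_1\varrho^2$.

Define $h$ by $h^d=(4C_1n\varrho^2)^{-1}$. Since $\sum w_i^2\ge1/n$, we have $h\le1$. With $\chi$ as in Lemma 3, put $Z=\sum w_i\chi(U_i/h)$. The Cauchy–Schwarz inequality gives
$$E|Z|\le(C_1\varrho^2\,nh^d)^{1/2}=1/2 .$$

Let $\ell=h^{-s/(2+t)}$ and $a=\ell^{-1-t}=\ell h^s=h^{s'}$. By Dirichlet's theorem there is an integer $1\le k\le\ell$ with $\langle k\alpha\rangle\le1/\ell$. Use the model (14) with the single function $\varepsilon a\sin2\pi kx$ and bandwidth $h$. Since $ak^{1+t}\le1$ and $a/\ell=h^s$, the verification after (14) shows that this model is in $\mathcal P(\alpha)$ for small fixed $\varepsilon$. It satisfies
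$$F_v-\mathrm{id}=\chi(v/h)(F_0-\mathrm{id}),\qquad\|F_0-\mathrm{id}\|=2\varepsilon a .$$
Given the covariates, the mean of $\hat F-\mathrm{id}$ is, up to a constant, $Z$ times the convolution of $F_0-\mathrm{id}$ with $dW$. Convolution with a probability measure does not increase $\|\cdot\|$. By Jensen's inequality,
$$\varrho\ge(1-E|Z|)\,2\varepsilon a\ge\varepsilon h^{s'}=c\,(n\varrho^2)^{-s'/d}.$$
Solving for $\varrho$ gives $\varrho\ge cn^{-s'/(2s'+d)}$. □
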